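# What Does Robust In-Context Learning Cost? An Exact Trade-Off Between Task Selection and Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Azizian and Hasan argued that heavy-tailed pretraining helps an in-context learner select the right task but hurts its generalization. Their theory consists of upper bounds, so a better algorithm or a better prior might avoid the trade-off. We prove that its two sides are one quantity. For every task family, every prior and every $N$, the local minimax generalization error from $N$ pretraining tasks equals, up to universal constants, the accuracy of task selection at resolution $1/N$. No assumption on tails, dimension or temporal dependence is needed. We then optimize over all priors under which every task can be selected. In $d$-dimensional linear regression the best possible error is of order $(\log N)^d/N$. If the noise level is unknown and the context holds $T$ examples, it is $N^{-(1-d/T)+o(1)}$. For Ornstein–Uhlenbeck tasks, requiring that the prior never do worse than least squares gives exactly the order $N^{-(d-4)/(2d-4)}$.

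## 1 Introduction

In-context learning (ICL) lets a pretrained sequence model solve a new task from examples placed in its prompt (Brown et al., 2020). In the Bayesian account, the pretraining distribution is a prior over tasks, and the model uses the prompt to select one of them (Xie et al., 2022).

Azizian and Hasan (2026) asked how this prior should be chosen. They bounded the task selection error at $\theta$ in terms of $\log 1/\pi(\theta)$, which favors heavy tails. They bounded the generalization error in terms of the moments of $\pi$, which favors light tails. Their experiments show the same tension.

Two upper bounds moving in opposite directions do not establish an obstruction. The generalization bound could be loose, another training method could do better, or some other prior could have both advantages. This leads to our question:

> *How many pretraining tasks does good task selection cost, when both the learner and the prior are chosen optimally?*

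We make three contributions.

- **An identity between generalization and task selection.** For arbitrary dependent sequences and arbitrary priors, the two agree up to universal constants (Theorems 1 and 2).
- **A lower bound for all robust priors.** A prior that permits selection of every task must spread its mass. The resulting cost is governed by the volume growth of the task space (Theorem 3).
- **Exact trade-offs on numerical tasks.** We find optimal rates and priors in three standard models (Theorems 4–6).

## 2 Related Work

**Bayesian perspectives and generalization in ICL.** Li et al. (2023), Jeon et al. (2024) and Wakayama and Suzuki (2025) bound or decompose the error caused by finite pretraining. Azizian and Hasan (2026), our starting point, treat heavy tails and dependence. Recent minimax lower bounds concern the context length and hold for any number of tasks (Seo and Kim, 2026; Fu et al., 2026). Ours concern the number of tasks. Raventós et al. (2023) studied the memorizing predictor that appears below.

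**Mixtures and empirical Bayes.** Liu (2026), sharpening Jiang and Zhang (2009), obtains the minimax regret $N^{-p/(p+d)}$ for Gaussian location mixtures under a $p$-th moment constraint. The exponent in our Student-$t$ example is therefore known in that worst-case setting. Minimax rates over bounded convex density classes solve an entropy equation (Shrotriya and Neykov, 2022). We express the rate at each prior through its posterior, using multiplicative neighborhoods as Feldman et al. (2024) do.

**Linear estimation.** Our upper bound uses a duality close to that of Juditsky and Nemirovski (2018). They show that linear estimators are nearly minimax in Gaussian noise, losing a logarithm of the number of constraints. Here there is one constraint per task, usually infinitely many, and the main difficulty is to avoid that loss.

**Robust priors.** Superharmonicity as a criterion for improving on least squares, the threshold $d\ge5$ for proper priors, and the extremal prior in Theorem 6 are classical (Strawderman, 1971, 1972; Stein, 1981; Fourdrinier et al., 1998). So is the link between bounded risk and exponential tails (Brown, 1971). We determine what these properties cost in pretraining tasks.

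| | Task model | Priors | Lower bound in $N$ | Best robust prior |
|---|---|---|---|---|
| This paper | arbitrary | each prior, locally | matching | three families |
| Azizian and Hasan | weakly dependent | moment condition | no | no |
| Liu | Gaussian location | worst case in a tail class | matching | no |

## 3 Theoretical framework

### 3.1 In-context learning setting

A task $\theta\in\Theta$ generates a sequence $X=x_{1:T}$ with law $P_\theta$ and jointly measurable density $p_\theta$. All spaces are standard Borel. A prior $\pi$ gives the mixture $P_\pi$, with density $p_\pi$. The *selected task* $\theta'$ is a draw from the posterior $\pi(\cdot\mid X)$. Expectations refer to $\theta\sim\pi$ unless stated otherwise, and $\mathbb E_\theta$ fixes the task.

**Example 3.1 (Linear regression).** Here $X=(q_t,y_t)_{t\le T}$, with $T\ge d$, $q_t\sim\mathcal N(0,I_d)$ and $y_t=\langle\theta,q_t\rangle+\epsilon_t$. The noise is standard Gaussian. Set $\tau=T$.

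**Example 3.2 (Ornstein–Uhlenbeck process).** Here $x_1\sim\mathcal N(\theta,I_d)$ and $x_{t+1}=\theta+\alpha(x_t-\theta)+\sqrt{1-\alpha^2}\,\epsilon_t$, with known $\alpha\in[0,1)$. The generalized least squares estimate is sufficient and has law $\mathcal N(\theta,I_d/\tau)$, where $\tau=1+(T-1)\frac{1-\alpha}{1+\alpha}$.

**Example 3.3 (Unknown noise level).** This is Example 3.1 with $T>d$, $\theta=(w,\sigma)$ and $y_t=\langle w,q_t\rangle+\sigma\epsilon_t$.

We consider two pretraining regimes, each with $N$ independent tasks. In the *pool* regime the learner receives the tasks themselves, so it can generate unlimited sequences from them. In the *one-sequence* regime it receives one sequence per task. Any number of repetitions lies between the two.

A learner outputs a law $\hat P$ on sequences. Its excess next-sample log-loss, summed over positions, is a Kullback–Leibler divergence. Define

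$$\mathcal U(\pi)=\{h\pi:\ \tfrac12\le h\le\tfrac32,\ \mathbb E h=1\},\qquad \mathrm{gen}_N(\pi)=\inf_{\hat P}\sup_{\tilde\pi\in\mathcal U(\pi)}\mathbb E\,\mathrm{KL}(P_{\tilde\pi}\|\hat P),$$

where the pool is drawn from $\tilde\pi$. Write $\mathrm{gen}^1_N$ for the one-sequence version, so that $\mathrm{gen}^1_N\ge\mathrm{gen}_N$.

The priors in $\mathcal U(\pi)$ have the same tails, and the same values of $\log1/\pi(\theta)$ to within one bit. The learner may know both $\pi$ and the likelihood, so lower bounds on $\mathrm{gen}_N$ apply to every architecture and optimizer. They also apply to the generalization gap. Indeed, over a class containing the Bayes predictor, an empirical risk minimizer has expected gap at least its expected excess loss.

### 3.2 Generalization error

Split $\Theta$ into $N$ classes of equal prior mass, and let $v(\theta)$ be the centered one-hot vector of the class of $\theta$. Then $\mathrm{Cov}(v)\preceq I/N$ and

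$$\mathbb E\langle v(\theta),v(\theta')\rangle=\mathbb P(\text{the selected task is in the correct class})-1/N .$$

We measure task selection by the best such accuracy, allowing soft labels.

**Definition 1.** A *code* is a measurable map $v:\Theta\to\mathbb R^m$, for any $m$, with $|v|\le1$ and $\mathbb Ev=0$. The *selection accuracy at resolution $1/N$* is

$$\mathrm{sel}_N(\pi)=\sup\{\mathbb E\langle v(\theta),v(\theta')\rangle:\ v\text{ a code},\ \mathrm{Cov}(v(\theta))\preceq I/N\}.$$

Define $\mathrm{sel}^1_N$ in the same way, under the constraint $\mathrm{Cov}(\mathbb E[v(\theta)\mid X])\preceq I/N$.

**Theorem 1 (Generalization equals task selection).** *There is a universal $c>0$ such that, for every task family, every prior and every $N\ge1$,*

$$c\,\mathrm{sel}_N(\pi)\le\mathrm{gen}_N(\pi)\le3\,\mathrm{sel}_N(\pi),\qquad c\,\mathrm{sel}^1_N(\pi)\le\mathrm{gen}^1_N(\pi)\le3\,\mathrm{sel}^1_N(\pi).$$

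The identity extends to squared error after the full context. Let $Z$ be a vector target, such as $x_{T+1}$, with finite Bayes risk, and let $f_{\tilde\pi}=\mathbb E_{\tilde\pi}[Z\mid X]$. Define $\mathrm{gen}^{\rm sq}_N$ as $\mathrm{gen}_N$, with the excess loss $\int|\hat f-f_{\tilde\pi}|^2dP_{\tilde\pi}$. Let $(\theta',Z')$ be a conditionally independent copy of $(\theta,Z)$ given $X$.

**Theorem 2 (Squared loss).** *With universal constants, and with $v$ ranging over the codes in $\mathrm{sel}_N$,*

$$\mathrm{gen}^{\rm sq}_N(\pi)\asymp\sup_{v,\ \tilde\pi\in\mathcal U(\pi)}\mathbb E\big[\langle v(\theta),v(\theta')\rangle\,\langle Z-f_{\tilde\pi}(X),\,Z'-f_{\tilde\pi}(X)\rangle\big].$$

> **Takeaway #1:** *Up to constants, the unavoidable error from $N$ pretraining tasks is the accuracy with which a prompt identifies its task to one part in $N$.*

**Connection to memorization.** On a pool, the unconstrained minimizer of the training loss is $\frac1N\sum_iP_{\theta_i}$. Let $\mathrm{erm}_N(\pi)$ be its expected squared Hellinger distance $\int(\sqrt{p}-\sqrt{q})^2$ to $P_\pi$. This quantity involves no neighborhood. Let $L=p_\theta(X)/p_\pi(X)$ be the factor by which the context raises the weight of the true task. The following is a two-sided form of the soft covering lemma (Hayashi, 2006; Cuff, 2013).

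**Proposition 1.** *Let $\Lambda_N=\mathbb E\min(1,L/N)$. Then $\mathrm{sel}_N\le2\Lambda_N$ and, with universal constants, $\mathrm{erm}_N+1/N\asymp\Lambda_N$. If $(\Theta_j)$ is a countable partition and $p_\theta\le\bar p_j$ on $\Theta_j$, then $\Lambda_N\le\sum_j\min\{\pi(\Theta_j),\frac1N\int\bar p_j\}$.*

It follows that moments alone do not determine generalization. A prior with an atom of mass $2^{-k}$ at distance $2^{2^k}$ from the origin, for each $k\ge1$, has no finite moment. Yet it has $\mathrm{gen}_N=O(\log N/N)$.

Memorization can also be far from optimal. Let $\theta$ be uniform on $\{\pm1\}^d$, and let the context reveal each coordinate independently with probability $1/2$. By Fourier expansion, $\mathrm{sel}_N$ is the mean of the $N$ largest values of $2^{-|A|}$ over nonempty $A\subseteq[d]$. For $N=\binom dk$ and $d\to\infty$, it tends to $2^{-k}$, while $\Lambda_N\to1$.

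### 3.3 Task selection

We now require task selection to succeed on every task, as robustness to arbitrary shifts demands. Let $\mathsf d$ be a metric on $\Theta$, with closed balls $B(\theta,r)$.

**Definition 2.** For $r\ge1$ and $\gamma>0$, a prior is *$(r,\gamma)$-robust* if $\mathbb E_\theta\,\pi(B(\theta,r)\mid X)\ge\gamma$ for every $\theta$. It is *robust* if this holds for some $r$ and $\gamma$.

This weak requirement suffices for our lower bounds. The robust priors constructed in §4 meet it for every $\gamma<1$, with a suitable $r$.

**Assumption 1 (Regular family).** The space $(\Theta,\mathsf d)$ is geodesic and unbounded, and there is a finite function $D$ such that:

1. a ball of radius $r$ contains at most $D(r)$ points at mutual distance at least $1$;
2. $\mathrm{KL}(P_\theta\|P_{\tilde\theta})\le D(r)$ whenever $\mathsf d(\theta,\tilde\theta)\le r$;
3. on each unit ball, the densities have an envelope with integral at most $D(1)$.

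Fix a maximal $1$-separated set $(c_j)$, with Voronoi cells $\Theta_j$. Let $n(R)$ be the least number of points $c_j$ in a ball of radius $R$, and put

$$M_N(\pi)=\sum_j\min\{\pi(\Theta_j),1/N\}.$$

Up to constants, $NM_N$ is the expected number of cells that the pool visits.

**Theorem 3 (The cost of robustness).** *Under Assumption 1, every $(r,\gamma)$-robust prior satisfies, for $N\ge N_0$,*

$$\mathrm{gen}_N(\pi)\asymp\mathrm{erm}_N(\pi)\asymp M_N(\pi)\gtrsim\frac{\min\{n(c\log N),\sqrt N\}}N .$$

*The constants, including $c$ and $N_0$, depend only on $D,r,\gamma$. In particular, the prior may depend on $N$.*

> **Takeaway #2:** *A robust prior must give appreciable mass to a whole ball of tasks, and each distinguishable task in that ball costs order $1/N$.*

### 3.4 Summary of theoretical predictions

The next section evaluates these results. In the last three rows below, the rate is optimal over all learners and all priors that meet the requirement.

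| Family | Requirement | $\mathrm{gen}_N$ | Prior |
|---|---|---|---|
| Examples 3.1, 3.2 | none | $O(1/N)$ | Gaussian |
| Examples 3.1, 3.2 | robust | $(\log N)^d/N$ | Laplace |
| Example 3.3 | robust | $N^{-(1-d/T)+o(1)}$ | hyperbolic Laplace |
| Example 3.2 | never worse than least squares | $N^{-(d-4)/(2d-4)}$ | Strawderman |

## 4 Exact Trade-Offs on Numerical Tasks

### 4.1 Known noise level

In Examples 3.1 and 3.2, take $\mathsf d(\theta,\tilde\theta)=\sqrt\tau\,|\theta-\tilde\theta|$. Throughout this section $N$ is sufficiently large.

**Theorem 4.**

1. *The standard Gaussian prior has $\mathrm{gen}_N=O(1/N)$.*
2. *Every robust prior has $\mathrm{gen}_N\gtrsim(\log N)^d/N$. The prior $\pi\propto e^{-|\theta|}$ is robust and attains this order.*
3. *For $\nu>0$, the Student-$t$ prior $\pi\propto(1+|\theta|^2)^{-(\nu+d)/2}$ is robust, and*
$$\mathrm{gen}_N\asymp\min\{1,\tau^{d/2}/N\}^{\nu/(\nu+d)}.$$
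*Here the constants and the threshold on $N$ depend only on $d$ and $\nu$.*

Thus robustness costs a polylogarithmic factor, and polynomial tails are more than it requires. In Example 3.2, stronger dependence lowers $\tau$ and therefore *lowers* the number of tasks needed.

### 4.2 Unknown noise level

In Example 3.3, use the hyperbolic metric $(|dw|^2+d\sigma^2)/\sigma^2$, which is equivalent to the Fisher metric. Robustness then means recovering $\sigma$ within a constant factor and $w$ within $O(\sigma)$. Let $o=(0,1)$.

**Theorem 5.** *Every robust prior satisfies $\mathrm{gen}_N\ge c(\pi)N^{-(1-d/T)}$. For each $\kappa\in(d,T)$, the prior with density proportional to $e^{-\kappa\mathsf d(o,\theta)}$ against hyperbolic volume is robust and has $\mathrm{gen}_N\asymp N^{-(1-d/\kappa)}$. Hence the supremum of attainable exponents is $1-d/T$.*

### 4.3 Priors that never hurt

In Example 3.2, call a prior *harmless* if its posterior mean has mean squared error at most $d/\tau$ on every task. Equivalently, it predicts $x_{T+1}$ at least as well as least squares under every shift.

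**Theorem 6.** *Harmless priors exist only for $d\ge5$. Each is robust and satisfies*

$$\mathrm{gen}_N\asymp\mathrm{erm}_N\ge c(\pi)\,N^{-(d-4)/(2d-4)} .$$

*For every $d\ge5$, a harmless prior attains this order.*

Reaching error $\varepsilon$ therefore takes more than order $\varepsilon^{-2}$ tasks for every harmless prior, against $O(1/\varepsilon)$ for a Gaussian prior.

### 4.4 One sequence per task and squared loss

**Proposition 2.** *(i) The rates in Theorems 4(3), 5 and 6 also hold for $\mathrm{gen}^1_N$. (ii) In Example 3.2 with $Z=x_{T+1}$, every robust prior has $\mathrm{gen}^{\rm sq}_N\asymp(1-\alpha)^2M_N/\tau$.*

## 5 Discussion

### 5.1 Implications for pretraining

The trade-off proposed by Azizian and Hasan holds for every learner. It is driven by the number of distinguishable tasks that receive mass, and tails and dependence act through that number. Its size ranges from logarithmic to polynomial, depending on the task geometry and on the robustness required.

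### 5.2 Limitations

**Learners.** The optimal learners in Theorems 1 and 2 use $\pi$ and the likelihood. Under Theorem 3, memorization attains the same rate in Hellinger distance with neither. We do not analyze gradient training.

**Neighborhoods.** Priors in $\mathcal U(\pi)$ inherit robustness but need not inherit harmlessness. Further structural knowledge of the prior can reduce the error. The bounds on $\mathrm{erm}_N$ concern $\pi$ itself.

**Scope.** Theorem 2 covers the pool regime, and the constants in §4 depend on the dimension. The upper bound of Azizian and Hasan concerns Lipschitz losses over a fixed model class, so our results do not contradict it.

## 6 Conclusion

Generalization and task selection in ICL are measured by the same functional of the pretraining distribution. This yields lower bounds for all robust priors, and optimal priors in three standard families. It remains open when trained transformers attain these rates in high dimension, where memorization does not.

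## Appendix A. Generalization bounds

We identify $h\pi$ with $h$, and write $Vg=\mathbb E[g(\theta)\mid X]$. Thus $Vh=dP_{h\pi}/dP_\pi$.

Let $Y$ be one training record, either $\theta$ or $X$. Let $\mathcal C_N$ be the set of codes with $\mathrm{Cov}(\mathbb E[v\mid Y])\preceq I/N$. For a bounded linear map $S$ from bounded functions on $\Theta$ to a separable Hilbert space $H$, put

$$\|Sv\|_{\rm HS}^2=\sum_j\|Sv_j\|^2,\qquad\Gamma_N(S)=\sup_{v\in\mathcal C_N}\|Sv\|^2_{\rm HS}.$$

For $H=L^2(P_\pi)$, the quantity $\Gamma_N(V)$ is $\mathrm{sel}_N$ or $\mathrm{sel}^1_N$, according to $Y$.

We use the little Grothendieck inequality:

$$\|Sv\|^2_{\rm HS}\le2\sup_{|g|\le1}\|Sg\|^2\qquad\text{whenever }|v|\le1.\tag{1}$$

To see this, take $\xi$ standard Gaussian and $g_\xi=|v|\,\mathrm{sign}\langle v,\xi\rangle$. Then $\mathbb E_\xi[\xi_jg_\xi]=(\mathbb E|\xi_1|)v_j$ with $(\mathbb E|\xi_1|)^2>1/2$, and Bessel's inequality gives (1). In particular, $\Gamma_N(S)$ is finite.

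### A.1 Technical lemmas

**Lemma A.1.** *There is an estimator from $N$ records such that $\mathbb E_h\|\hat u-Sh\|^2\le\frac32\Gamma_N(S)$ for all $h\in\mathcal U(\pi)$.*

*Proof.* Write $\Gamma=\Gamma_N(S)$. For a centered, square-integrable, $H$-valued function $\omega(Y)$ and a centered $g$ with $|g|\le1$, set

$$J(\omega,g)=\|Sg-\mathbb E[\omega(Y)g(\theta)]\|^2+\tfrac1N\mathbb E\|\omega\|^2 .$$

The estimator $S1+\frac1N\sum_i\omega(Y_i)$ has risk at most $\frac32J(\omega,h-1)$. So it suffices to find $\omega$ with $J(\omega,g)\le\Gamma$ for all $g$.

Each set $\{\omega:J(\omega,g)\le\Gamma\}$ is closed, bounded and convex, hence weakly compact. It is therefore enough to treat finitely many functions $g_1,\dots,g_m$. Apply Sion's minimax theorem on the ball $\mathbb E\|\omega\|^2\le N\Gamma$. It remains to find, for each probability vector $\lambda$, some $\omega$ with $\sum_j\lambda_jJ(\omega,g_j)\le\Gamma$.

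Let $v^0=(\sqrt{\lambda_j}g_j)_j$, $y=\mathbb E[v^0\mid Y]$, $\Sigma=\mathbb Eyy^\top$ and $R=(I+N\Sigma)^{-1}$. Let $B:\mathbb R^m\to H$ have columns $Sv^0_j$, and take $\omega=NBRy$. Then $\mathbb E[\omega(v^0)^\top]=B(I-R)$, so

$$\sum_j\lambda_jJ(\omega,g_j)=\mathrm{tr}(BR^2B^*)+N\,\mathrm{tr}(BR\Sigma RB^*)=\|S(R^{1/2}v^0)\|_{\rm HS}^2 .$$

The map $v=R^{1/2}v^0$ is a code, and $\mathrm{Cov}(\mathbb E[v\mid Y])=R\Sigma\preceq I/N$. The last expression is thus at most $\Gamma$. ∎

The next lemma is a van Trees argument (Gill and Levit, 1995). A bounded nonlinear perturbation replaces the usual truncated Gaussian, and this avoids a logarithmic loss.

**Lemma A.2.** *Let $Y=\theta$, $v\in\mathcal C_N$ and $a=1/100$. Let $h_0$ have mean $1$ and values in $[\frac34,\frac54]$. There is a random centered function $g_\xi$ with $|g_\xi|\le4$ and $\mathbb E\|Sg_\xi\|^2\le16\,\Gamma_N(S)$ for which the following holds. Every estimator from $N$ tasks drawn from $h_\xi=h_0+ag_\xi\in\mathcal U(\pi)$ satisfies*

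$$\mathbb E\|\hat u-aSg_\xi\|^2\ge\tfrac12a^2\|Sv\|^2_{\rm HS}.$$

*Proof.* Take $\xi\sim\mathcal N(0,I_m)$. Let $g_\xi$ be $e^{|v|^2/2}\sin\langle v,\xi\rangle$ minus its $\pi$-mean. Its gradient in $\xi$ is the centered version of $e^{|v|^2/2}\cos\langle v,\xi\rangle\,v$. Hence

$$\mathbb E_\xi g_\xi=0,\qquad\mathbb E_\xi\nabla g_\xi=v,\qquad|\nabla g_\xi|\le4,\qquad\mathrm{Cov}_\pi(\nabla g_\xi)\preceq4I/N .$$

In particular $\nabla g_\xi/4\in\mathcal C_N$ for each $\xi$. The Gaussian Poincaré inequality now gives $\mathbb E\|Sg_\xi\|^2\le16\,\Gamma_N(S)$.

Let $s=-\xi+\sum_i\nabla\log h_\xi(\theta_i)$ be the score of the joint law. Since $h_\xi\ge1/2$, we have $\mathbb Ess^\top\preceq(1+8a^2)I\preceq2I$. If the risk is finite, integration by parts in $\xi_j$ gives

$$\mathbb E[(\hat u-aSg_\xi)s_j]=aSv_j .$$

Every real random variable $U$ satisfies $|\mathbb E[Us]|^2\le2\mathbb EU^2$. Apply this to each coordinate of $\hat u-aSg_\xi$ in an orthonormal basis of $H$, and sum. ∎

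### A.2 Proof of Theorem 1

**Reduction to $L^2(P_\pi)$.** For probability densities $u,\tilde u$ relative to $P_\pi$ with values in $[\frac12,\frac32]$,

$$\mathrm{KL}(u\|\tilde u)\le\chi^2(u\|\tilde u)\le2\|u-\tilde u\|^2.\tag{2}$$

Conversely, given $\hat P$, let $\hat u$ be the density of its absolutely continuous part, clipped to $[\frac12,\frac32]$. KL dominates the squared Hellinger distance, so

$$\mathrm{KL}(P_{h\pi}\|\hat P)\ge\|\sqrt{Vh}-\sqrt{\hat u}\|^2\ge\tfrac16\|Vh-\hat u\|^2.\tag{3}$$

**Upper bounds.** Apply Lemma A.1 with $S=V$, and project the estimate onto the closed convex set of densities allowed in (2). This gives the constant $3$ in both regimes.

**Lower bound for a pool.** Apply Lemma A.2 with $S=V$ and $h_0=1$. Then use (3) and take the supremum over $v$.

**Lower bound for one sequence.** Here $\nabla g_\xi$ need not satisfy the covariance constraint, so we use a different argument. It rests on determinant maximization, as in Kiefer and Wolfowitz (1960).

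Let $Sg=Vg-\mathbb Eg$ and $\mathcal Z=\{Sg:|g|\le1\}$. For each $u\in\mathcal Z$, the function $1+u/4$ equals $Vh$ for some $h\in\mathcal U(\pi)$. For every subspace $F\subset L^2(P_\pi)$,

$$\mathrm{sel}^1_N\le\frac{\dim F}N+2\sup_{u\in\mathcal Z}\mathrm{dist}(u,F)^2.\tag{4}$$

Indeed, for $v\in\mathcal C_N$ the operator with columns $Sv_j$ has norm at most $N^{-1/2}$. This bounds its component in $F$, and (1) bounds the orthogonal component.

*Step 1: choosing a subspace.* Put $\eta^2=1/(72N)$. For $v:\Theta\to\mathbb R^k$ with $|v|\le1$, let $B$ have columns $Sv_j$. Define $\Phi(v)=\eta^{-k}\det(B^*B)^{1/2}$, with $\Phi=1$ for $k=0$. Since $\|B\|_{\rm HS}\le1$, we have $\Phi\le(\eta\sqrt k)^{-k}$, so $\Phi$ is bounded. Choose $(k,v)$ attaining at least half its supremum.

If $k=0$, then $\Delta=\sup_{\mathcal Z}\|u\|\le2\eta$, and (4) gives $\mathrm{sel}^1_N\le2\Delta^2$. By (2), the $N$-fold products of the densities $1\pm u/4$ are at KL divergence at most $1/36$. Le Cam's two-point bound and (3) give $\mathrm{gen}^1_N\gtrsim\Delta^2$, which settles this case.

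Now let $k\ge1$. Let $F$ be the range of $B$, with projection $\Pi$. Write $b=\det(B^*B)^{1/2}$ and $\varepsilon=\eta\sqrt k$.

*Step 2: consequences of near-maximality.* For $u=Sg\in\mathcal Z$, consider the map $(\sqrt{1-t}\,v,\sqrt t\,g)$ with $t=1/(k+1)$. Its Gram determinant is $(1-t)^kt\,b^2\,\mathrm{dist}(u,F)^2$, and this is at most $4\eta^2b^2$. Since $(1-t)^k\ge1/e$,

$$\mathrm{dist}(u,F)\le5\varepsilon.\tag{5}$$

By (4), $\mathrm{sel}^1_N\le2k/N$.

Next, project the same augmented map onto the row space of $[\sqrt{1-t}\,B,\sqrt t\,\Pi u]$. The resulting $\mathbb R^k$-valued map has Gram determinant at least

$$(1-t)^kb^2\big(1+|B^{-1}\Pi u|^2/k\big).$$

This is at most $4b^2$, so $|B^{-1}\Pi u|\le4\sqrt k$. Finally, deleting the weakest singular direction of $B$ shows that every singular value is at least $\eta/2$.

Thus $\Pi\mathcal Z$ lies in the ellipsoid $\{Bz:|z|\le4\sqrt k\}$, whose semi-axes are at least $2\varepsilon$. By comparison of volumes, at most $10^kb/\eta^k$ balls of radius $\varepsilon$ cover this ellipsoid.

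*Step 3: a volume bound.* Let $(e_i)$ be an orthonormal basis of $F$, and set $s_i(\theta)=\mathbb E[e_i(X)\mid\theta]$. The $e_i$ are centered, so $\Pi\mathcal Z=\{\mathbb E[gs]:|g|\le1\}$. By the zonoid formula (Vitale, 1991), this set has volume

$$\frac{2^k}{k!}\,\mathbb E|\det(s(\theta_1),\dots,s(\theta_k))|,$$

where the $\theta_i$ are independent draws from $\pi$. By Cauchy–Binet,

$$b=|\det\mathbb E[sv^\top]|=\frac1{k!}\big|\mathbb E[\det(s(\theta_i))_i\,\det(v(\theta_i))_i]\big|.$$

Hadamard's inequality bounds the second determinant by $1$ in absolute value. Hence $\mathrm{vol}(\Pi\mathcal Z)\ge2^kb$.

*Step 4: a local packing.* By Steps 2 and 3, some ball of radius $\varepsilon$ meets $\Pi\mathcal Z$ in volume at least $(\eta/5)^k$. A ball of radius $\varepsilon/100$ in $\mathbb R^k$ has volume at most $(\eta/20)^k$. So the intersection contains $4^k$ points that are $\varepsilon/100$-separated.

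Lift these points to $u_i\in\mathcal Z$. By (5), their mutual distances lie in $[\varepsilon/100,12\varepsilon]$. By (2), the $N$-fold products of the densities $1+u_i/4$ have pairwise KL divergence at most $18N\varepsilon^2=k/4$. By Fano's inequality, any test among them errs with probability at least

$$1-\frac{k/4+\log2}{k\log4}\ge\frac14 .$$

With (3), this gives $\mathrm{gen}^1_N\gtrsim\varepsilon^2\asymp k/N\gtrsim\mathrm{sel}^1_N$. ∎

### A.3 Proof of Theorem 2

After subtracting a function of $X$, we may assume $\mathbb E|Z|^2<\infty$. Write $f_h=f_{h\pi}$ and $S_fg=\mathbb E[g(\theta)(Z-f(X))\mid X]$. The right side of the theorem is $\rho=\sup_{h\in\mathcal U(\pi)}\Gamma_N(S_{f_h})$. Bayes' rule gives

$$S_fh=Vh\cdot(f_h-f).\tag{6}$$

**Lower bound.** Take $h_0$ as in Lemma A.2 and $S=S_{f_{h_0}}$, so that $Sh_0=0$. By (6), $f_{h_\xi}-f_{h_0}=aSg_\xi/Vh_\xi$. Also $|Vh_0/Vh_\xi-1|\le8a$. Given a learner $\hat f$, set $\hat u=Vh_0\cdot(\hat f-f_{h_0})$. Then

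$$\|\hat u-aSg_\xi\|\le\tfrac54\|\hat f-f_{h_\xi}\|+8a^2\|Sg_\xi\| .$$

Take root mean squares, apply Lemma A.2, and optimize over $\hat f$ and $v$. This yields

$$(a/\sqrt2-32a^2)\,\Gamma_N(S)^{1/2}\le\tfrac54\,(2\,\mathrm{gen}_N^{\rm sq})^{1/2},$$

and the coefficient on the left is positive.

For general $h\in\mathcal U(\pi)$, put $h_0=(1+h)/2$. Then $f_h=(1+1/Vh)f_{h_0}-f_1/Vh$, and the same relation holds between the operators $S_f$. Therefore

$$\Gamma_N(S_{f_h})^{1/2}\le3\,\Gamma_N(S_{f_{h_0}})^{1/2}+2\,\Gamma_N(S_{f_1})^{1/2},$$

and $\rho\lesssim\mathrm{gen}^{\rm sq}_N$.

**Upper bound.** Let $\mathcal F$ be the closed convex hull of $\{f_h\}$. The map $f\mapsto\Gamma_N(S_f)^{1/2}$ is convex and $1$-Lipschitz, so $\Gamma_N(S_f)\le\rho$ on $\mathcal F$. Rescaling codes gives $\Gamma_n(S_f)\le N\rho/n$ for $n\le N$.

Take disjoint blocks of tasks of sizes $2^{k-1}$, for $k=1,\dots,\ell=\lfloor\log_2(N+1)\rfloor$. Start from $f^{(0)}=f_1$. At step $k$, use Lemma A.1 on block $k$ to estimate $S_{f^{(k-1)}}h$. Add this estimate to $f^{(k-1)}$ and project onto $\mathcal F$. Rounding the iterates to a countable dense subset of $\mathcal F$ makes the procedure measurable, at arbitrarily small cost.

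By (6), $f+S_fh-f_h=(1-Vh)(f-f_h)$. So the root mean square errors satisfy

$$e_k\le\tfrac12e_{k-1}+\sqrt{3N\rho}\;2^{-k/2}.$$

Since $h-1\in\mathcal C_1$, we also have $e_0\le2\|S_{f_1}(h-1)\|\le2\sqrt{N\rho}$. By induction, $e_k\le6\sqrt{N\rho}\,2^{-k/2}$. As $N<2^{\ell+1}$, the final excess loss is at most $\frac32e_\ell^2\le108\rho$. ∎

### A.4 Proof of Proposition 1

Fix $x$ with $0<p_\pi(x)<\infty$. For now, expectations are over $\theta\sim\pi$ only, so $L=p_\theta(x)/p_\pi(x)$ has mean $1$. Write $L=L'+L''$ with $L'=L\mathbf 1_{L\le N}$, and put

$$\lambda(x)=\mathbb E\min(L,L^2/N)=\mathbb EL'^2/N+\mathbb EL''.$$

Then $\Lambda_N=\int\lambda\,dP_\pi$. Moreover $\lambda\ge3/(4N)$, because $\min(L,L^2)\ge L-\frac14$.

A code with covariance at most $I/N$ satisfies

$$|\mathbb E[vL]|^2\le2\mathbb EL'^2/N+2(\mathbb EL'')^2\le2\lambda(x).$$

Integrating over $x$ gives $\mathrm{sel}_N\le2\Lambda_N$.

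Let $\bar L$ be the mean of $N$ independent copies of $L$, so that $\mathrm{erm}_N=\int\mathbb E(\bar L^{1/2}-1)^2dP_\pi$. Write $\bar L-1=A'+A''$, where $A'$ and $A''$ are the centered means of $L'$ and $L''$. Then

$$(\bar L^{1/2}-1)^2\le\min\{(\bar L-1)^2,|\bar L-1|\}\le4A'^2+2|A''|,$$

which gives $\mathrm{erm}_N\le4\Lambda_N$.

For the converse, let $\phi(u)=e^{-u}-1+u$. On $u\ge-1$, both $\phi(u)$ and $(\sqrt{1+u}-1)^2$ are comparable to $\min(u^2,|u|)$. By independence,

$$\mathbb E\phi(\bar L-1)=\Big(1+\mathbb E\phi\big(\tfrac{L-1}N\big)\Big)^N-1\gtrsim\mathbb E\min\Big\{\frac{(L-1)^2}N,|L-1|\Big\}\ge\frac{\lambda(x)}4-\frac1N .$$

The last step separates the cases $L\ge2$ and $L<2$. Integrating gives $\Lambda_N\lesssim\mathrm{erm}_N+1/N$.

Finally, the contribution of $\Theta_j$ to $\Lambda_N$ is at most $\pi(\Theta_j)$. It is also at most $\frac1N\iint_{\Theta_j}(p_\theta^2/p_\pi)\,d\pi\le\frac1N\int\bar p_j$. ∎

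## Appendix B. Task selection

We prove Theorem 3. Write $\mu(\theta)=\pi(B(\theta,r))$, which is positive by robustness.

**Lemma B.1.** *There is $K=K(D,r,\gamma)>1$ such that $\pi(B(\theta,2r))\le K\mu(\theta)$ for every $\theta$. Consequently,*

$$\mu(\tilde\theta)\le K^{1+\mathsf d(\theta,\tilde\theta)}\mu(\theta).\tag{7}$$

*Proof.* Let $q_1$ and $q_2$ be the mixture densities under $\pi$ conditioned on $B(\theta,r)$ and $B(\theta,2r)$. Markov's inequality gives $P_\theta(q_1>4p_\theta/\gamma)\le\gamma/4$.

By convexity, $\mathrm{KL}(p_\theta\|q_2)\le D(2r)$, so $\mathbb E_\theta\log_+(p_\theta/q_2)\le D(2r)+1$. Hence $P_\theta(q_2<e^{-t}p_\theta)\le\gamma/4$ for $t=4(D(2r)+1)/\gamma$.

Outside these two events,

$$\pi(B(\theta,r)\mid X)\le\frac{4e^t}\gamma\cdot\frac{\mu(\theta)}{\pi(B(\theta,2r))}.$$

Robustness forces the right side to be at least $\gamma/2$, so we may take $K=8e^t/\gamma^2$. For (7), move along a geodesic in steps of length at most $1\le r$. ∎

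**Proof of Theorem 3.** Put $M'_N=\sum_j\min\{\mu(c_j),1/N\}$, so that $M'_N\ge M_N$. Define

$$A_j=B(c_j,2r),\qquad a_j^2=\min\{1,1/(N\pi(A_j))\},\qquad\tilde v_j=a_j\mathbf 1_{A_j}.$$

Each task lies in at most $D_*=D(2r)$ of the sets $A_j$. Hence $|\tilde v|^2\le D_*$ and $\mathbb E\tilde v\tilde v^\top\preceq D_*I/N$. Every finite truncation of $(\tilde v-\mathbb E\tilde v)/(2\sqrt{D_*})$ is therefore an admissible code.

If $\theta\in B(c_j,r)$, robustness gives $\mathbb E_\theta\,\pi(A_j\mid X)\ge\gamma$. So $\mathbb E\,\pi(A_j\mid X)^2\ge\gamma^2\mu(c_j)$. By Lemma B.1,

$$a_j^2\mu(c_j)\ge K^{-1}\min\{\mu(c_j),1/N\}.\tag{8}$$

Centering subtracts $|\mathbb E\tilde v|^2\le D_*/N$. Together with Proposition 1, this gives

$$\frac{\gamma^2}{4KD_*}M'_N-\frac1{4N}\le\mathrm{sel}_N\le2\Lambda_N\le2D(1)M_N.\tag{9}$$

It remains to bound $M'_N$ from below. Suppose that $\mu(c_j)\ge N^{-1/2}$ for some $j$. By (7), $\mu\ge1/N$ throughout the ball of radius $\frac{\log N}{2\log K}-1$ around $c_j$. If there is no such $j$, then $M'_N\ge N^{-1/2}\sum_j\mu(c_j)\ge N^{-1/2}$. In both cases, for large $N$,

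$$NM'_N\ge\min\{n(c\log N),\sqrt N\}.$$

An unbounded geodesic space has $n(R)\ge(R-1)/3$. So the additive terms $1/N$ in (9) and Proposition 1 can be absorbed once $N\ge N_0$. Theorem 1 completes the proof, and also gives $\mathrm{gen}_N\asymp M'_N$. ∎

## Appendix C. Additional details on examples

### C.1 Regularity and robustness

In Examples 3.1 and 3.2, let $G$ be the information matrix. It equals $Q^\top Q$ for the design $Q$ in the first, and $\tau I$ in the second. Put $\bar G=G/\tau$. In the coordinate $z=\sqrt\tau(\tilde\theta-\theta)$, the likelihood under $P_\theta$ is proportional to

$$\exp\big(-\tfrac12|\bar G^{1/2}z-\zeta|^2\big),\qquad\zeta\mid G\sim\mathcal N(0,I).\tag{10}$$

Thus $\mathrm{KL}=\mathsf d^2/2$. The envelope on a unit ball has integral at most $C_d\,\mathbb E(1+\|\bar G\|^{d/2})$. So Assumption 1 holds with $D$ depending only on $d$.

In Example 3.3, the isometries $(w,\sigma)\mapsto(w_0+\sigma_0w,\sigma_0\sigma)$ act transitively. They correspond to the data transformation $y\mapsto Qw_0+\sigma_0y$, so it suffices to check Assumption 1 at $o$. Balls are compact and KL is continuous. Given $Q$, the envelope on a ball has integral at most $C(1+\|Q\|)^T$, which has finite mean.

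Suppose now that the log-density of $\pi$, against Euclidean or hyperbolic volume, is $\kappa$-Lipschitz for $\mathsf d$. Then

$$\pi(B(\theta,r)^c\mid X)\le\frac{\int_{B(\theta,r)^c}e^{\kappa\mathsf d(\theta,\tilde\theta)}p_{\tilde\theta}(X)\,d\mathrm{vol}(\tilde\theta)}{\int e^{-\kappa\mathsf d(\theta,\tilde\theta)}p_{\tilde\theta}(X)\,d\mathrm{vol}(\tilde\theta)}.\tag{11}$$

By invariance, the law of the right side under $P_\theta$ does not depend on $\theta$. If the numerator is almost surely finite, the ratio tends to zero as $r\to\infty$. In that case $\pi$ is robust for every $\gamma<1$.

For (10) the numerator is always finite. The convergence in probability is uniform in $T$ and $\alpha$, because $(\bar G,\bar G^{-1},\zeta)$ is uniformly tight.

### C.2 Proof of Theorem 4

For the Gaussian prior, a Gaussian integral gives $\mathbb EL=\mathbb E\det(I+G)<\infty$. Part 1 follows from Proposition 1 and Theorem 1.

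Since $n(R)\asymp R^d$ for large $R$, Theorem 3 gives the lower bound in part 2.

The Laplace and Student-$t$ log-densities are Lipschitz and $\tau\ge1$, so both priors are robust by C.1. Each cell has Euclidean volume of order $\tau^{-d/2}$, and the density varies on it by a bounded factor. Hence

$$M_N\asymp\int\min\{\pi(\theta),\tau^{d/2}/N\}\,d\theta .$$

Integration in polar coordinates gives the two stated rates. ∎

### C.3 Proof of Theorem 5

**Lower bound.** Take $\theta=(w,\sigma)$ with $|w|\le1$ and $\sigma\le1$. Every task in $B(\theta,r)$ has noise level at least $e^{-r}\sigma$. Its conditional density of $y$ given $Q$ is therefore at most $C\sigma^{-T}$.

With $P_\theta$-probability at least $1-\gamma/2$, the quantity $\|Q\|+|y|$ is bounded by a constant independent of $\theta$. On this event, every task in $B(o,r)$ has conditional density at least $c$. Robustness then requires $\gamma/2\le C\sigma^{-T}\mu(\theta)/\mu(o)$. That is, $\mu(\theta)\ge c(\pi)\sigma^T$.

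Choose $\sigma=N^{-1/T}$. The unit ball contains order $\sigma^{-d}$ values of $w$ at mutual Euclidean distance at least $5\sigma$. The corresponding tasks are at hyperbolic distance more than $3$, so their nearest points $c_j$ are distinct. By (7), each of these has $\mu(c_j)\gtrsim1/N$. Hence $M'_N\gtrsim N^{d/T-1}$.

**Upper bound.** Hyperbolic volume is $\sigma^{-d-1}dw\,d\sigma$, and spheres of radius $R\ge1$ have area of order $e^{dR}$. For $\kappa>d$ the prior is therefore proper, and

$$M_N\asymp\int_1^\infty\min\{e^{-\kappa R},1/N\}\,e^{dR}\,dR\asymp N^{d/\kappa-1}.$$

For robustness, we check that the numerator of (11) is finite at $o$. We have $e^{\mathsf d(o,\theta)}\le(1+|w|^2+\sigma^2)/\sigma$. Since $T>d$, the residual sum of squares $s^2$ is almost surely positive. After integrating out $w$, the numerator is at most a data-dependent constant times

$$\int_0^\infty\sigma^{-T-1-\kappa}(1+\sigma^2)^\kappa e^{-s^2/(2\sigma^2)}\,d\sigma .$$

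This is finite for $\kappa<T$, so Theorem 3 applies. ∎

### C.4 Proof of Theorem 6

By sufficiency and rescaling, we may assume that we observe $x\sim\mathcal N(\theta,I)$. Let $\varphi$ be the standard Gaussian density and $m=\pi*\varphi$. For any robust prior,

$$m(x)\ge c\,\mu(x),\qquad\int e^{-|\theta-x|^2/4}\,\pi(d\theta)\le C\mu(x).\tag{12}$$

The first bound restricts the integral defining $m$ to $B(x,r)$. The second sums (7) over cells.

**Lower bound.** Let $\pi$ be harmless, and put $u=\log m$ and $\bar u=u*\varphi$. The posterior has mean $x+\nabla u$ and covariance $I+\nabla^2u$. Both derivatives grow at most polynomially, since Jensen's inequality gives

$$\mathbb E[|\theta-x|^2\mid x]\le2\log(\varphi(0)/m(x))\le C(1+|x|^2).$$

Harmlessness, Stein's identity and Jensen's inequality now yield

$$0\ge\mathbb E_\theta[|\nabla u|^2+2\Delta u]\ge|\nabla\bar u(\theta)|^2+2\Delta\bar u(\theta).\tag{13}$$

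In particular $\Delta\bar u\le0$, so $\mathbb E_\theta|\theta'-\theta|^2\le2d+\Delta\bar u\le2d$. By Markov's inequality, $\pi$ is robust.

Inequality (13) also says that $\psi=e^{\bar u/2}$ is superharmonic. By Jensen's inequality $\psi^2\le m*\varphi$, so $\psi^2$ is integrable. A positive superharmonic function is constant when $d\le2$. When $d\ge3$, the minimum principle gives $\psi(\theta)\ge c(1+|\theta|)^{2-d}$. Integrability therefore forces $d\ge5$.

By (12),

$$\mu(\theta)\gtrsim(m*\varphi)(\theta)\ge\psi(\theta)^2\gtrsim(1+|\theta|)^{4-2d}.$$

Counting the points $c_j$ within distance $N^{1/(2d-4)}$ of the origin gives $M'_N\gtrsim N^{d/(2d-4)-1}$, which is the claimed order.

**Upper bound.** Following Strawderman (1971), draw $s\in(0,1)$ with density proportional to $s^{d/2-3}$, and then $\theta\sim\mathcal N(0,\frac{1-s}sI)$. This prior is proper for $d\ge5$, and

$$m(x)\propto\int_0^1s^{d-3}e^{-s|x|^2/2}\,ds\asymp(1+|x|)^{4-2d}.$$

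With $t=|x|^2$, the posterior mean is $(1-b(t)/t)x$. Here $b(t)/2$ is the mean of a Gamma$(d-2)$ variable conditioned to lie below $t/2$. So $b$ is nondecreasing and at most $2(d-2)$. By Stein's identity, the excess risk over least squares is

$$\mathbb E_\theta\big[b\,(b-2(d-2))/t-4b'\big]\le0 .$$

The prior is thus harmless. Finally $\pi(\Theta_j)\le Cm(c_j)$, so $M_N\lesssim N^{d/(2d-4)-1}$. ∎

### C.5 Proof of Proposition 2

**(i)** The lower bounds follow from $\mathrm{gen}^1_N\ge\mathrm{gen}_N$. Each attaining prior satisfies $M_n\le An^{-\beta}$ for all real $n\ge1$, with the stated exponent $\beta<1$. For the Student-$t$ prior, $A\asymp\tau^{d\beta/2}$. We show that $\mathrm{gen}^1_N\lesssim AN^{-\beta}$.

Around a task $c$, use the coordinate $z$ of (10). In Example 3.3, move $c$ to $o$ and use $z=(w,\sigma-1)$. Let $d'$ be the dimension of $z$. On the complex polydisc $|z|_\infty\le\frac12$, the function $\log(p_z/p_c)$ is holomorphic and has modulus at most $|z|_\infty W$. Here $W=C(|\zeta|^2+\|\bar G\|)$ in the first two examples, and $W=C(1+|y|^2+\|Q\|^2)$ in the third. Choose $\delta\le\frac12$ with $\mathbb E_ce^{3\delta W}\le C$. In the first two examples this choice is uniform in $T$ and $\alpha$.

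Split each cell into boundedly many pieces $J$, each contained in $|z|_\infty\le\delta/2$ around some $c$. Discard pieces of mass zero. On $J$ we have $p_z\ge p_ce^{-\delta W}$. By Cauchy's estimates, the Taylor polynomial of degree less than $k$ in each coordinate approximates $p_z$ within $C2^{-k}p_ce^{\delta W}$.

Hence, for every $|g|\le1$, the function $\int_Jg\,p_\theta\,d\pi$ lies in a fixed space of dimension at most $k^{d'}$, up to an error $e_J$ with

$$\int e_J^2/p_J\le C4^{-k}\pi(J),\qquad p_J=\int_Jp_\theta\,d\pi .$$

For $J\subseteq\Theta_j$, take $k=\max\{0,\lceil\log_4(N\pi(\Theta_j))\rceil\}$. By Cauchy–Schwarz,

$$\int\Big(\sum_Je_J\Big)^2\Big/p_\pi\le\sum_J\int e_J^2/p_J\lesssim M_N .$$

At most $A(N4^{1-k})^{1-\beta}$ cells receive the value $k\ge1$. The total dimension is therefore $O(AN^{1-\beta})$. Divide the approximating functions by $p_\pi$, adjoin the constants, and apply (4) and Theorem 1.

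**(ii)** Since $\mathbb E[Z\mid\theta,X]=\alpha x_T+(1-\alpha)\theta$, rescaling reduces the claim to $x\sim\mathcal N(\theta,I)$ and $Z=\theta$. We bound the right side of Theorem 2.

By (12), $\mathbb E[|\theta-x|\mid x]\le C$. So $|f(x)-x|\le C$ for every $f=f_h$ with $h\in\mathcal U(\pi)$. Conditioning also on the cell of $\theta$ gives

$$\|S_fv\|^2_{\rm HS}\le\sum_j\int\frac{\big|\int_{\Theta_j}v(\theta)(\theta-f(x))^\top p_\theta(x)\,d\pi\big|^2_{\rm F}}{\int_{\Theta_j}p_\theta(x)\,d\pi}\,dx .$$

Since $|v|\le1$, the $j$-th term is at most $C\pi(\Theta_j)$. Since $\mathrm{Cov}(v)\preceq I/N$, it is also at most

$$\frac1N\int\sup_{\theta\in\Theta_j}|\theta-f(x)|^2p_\theta(x)\,dx\le\frac CN .$$

This proves the upper bound.

For the lower bound, take $f=f_1$ and the code of Appendix B. The operator $S_f$ annihilates constants, and $S_f\mathbf 1_{A_j}=\nabla F_j$, where $F_j(x)=\pi(A_j\mid x)$.

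Robustness gives $\mathbb E_{c_j}F_j\ge\gamma$. Since $\mathbb E_\theta|\theta'-\theta|\le C$ for all $\theta$, there is a constant $R$ such that $\mathbb E_\theta F_j\le\gamma/2$ when $|\theta-c_j|=R$. So some $\theta$ within distance $R$ of $c_j$ has $\mathbb E_\theta|\nabla F_j|\ge\gamma/(2R)$.

By (7) and (12), $m(x)\gtrsim\mu(c_j)\varphi(x-\theta)$ for all $x$. Therefore $\int|\nabla F_j|^2m\gtrsim\mu(c_j)$. Multiplying by $a_j^2$ and summing with (8) gives a lower bound of order $M'_N\ge M_N$. ∎
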